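# ADMISSIBILITY OF KERNEL REGRESSION FOR MULTINOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Localizing the power-divergence measure with index $\lambda$ gives a family of kernel estimators for multinomial regression, in which $\lambda=0$ is the Nadaraya-Watson estimator. This paper determines which members can be improved upon. The competitors are all local estimators, linear or not, that preserve the order of the responses. With the Epanechnikov kernel, the estimator is asymptotically admissible under integrated chi-squared loss if and only if $\lambda\le-2/3$, and under integrated squared error if and only if $\lambda\le-1/3$. These thresholds do not depend on the number of categories, the design density or the bandwidth constant. For binomial data an integral test settles the same question for every link function. The exact minimax constant of order-preserving estimators is also obtained.

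KEYWORDS: Nonparametric regression; Multinomial data; Admissibility; Order-preserving estimator; Power-divergence measure; Link function.

## 1 Introduction

Consider $n$ independent trials, each of which falls into one of $r\ge2$ categories. The $i$th trial is made at the covariate $x_i\in[0,1]$, and its outcome $Y_i$ is one of the unit vectors $e_1,\ldots,e_r$, with

$$\Pr(Y_i=e_j)=p_j(x_i).$$

Covariates may be repeated, so grouped multinomial counts are included. The curve $p=(p_1,\ldots,p_r)^T$ is to be estimated.

Okumura and Naito [17] localized the power-divergence measure of Cressie and Read [6] and obtained a normalized power mean of the observed proportions. Its approximate mean integrated squared error (AMISE) is quadratic in the index $\lambda$, so for a given curve some $\lambda$ usually improves on the Nadaraya-Watson estimator. The best $\lambda$ depends on the unknown curve. The same is true of the link function in local likelihood (Fan et al. [9]) and of the index in Naito [16]. Such comparisons leave two questions. Are some values of $\lambda$ wrong whatever the curve? And could some other nonlinear way of averaging improve on all the remaining values?

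These questions require a restriction on the competitors. At every fixed twice continuously differentiable curve, kernels with negative values can make the normalized risk arbitrarily small; see Brown et al. [4] and Tsybakov ([18], Section 1.2.4). We use the nonlinear counterpart of a nonnegative kernel: moving an observation into category $j$ must not lower the estimate of $p_j$. Hall and Müller [12] studied this *order-preserving* property, which is what guarantees that estimated conditional distribution functions are monotone. Every power mean with nonnegative weights has it.

We answer both questions for local order-preserving estimators. There is a critical index, equal to $-2/3$ for chi-squared loss and $-1/3$ for squared error. Above it the power-divergence estimator is dominated. At or below it the estimator is not dominated by any competitor. No expansion, limit law or equivariance is assumed of the competitors. For binomial data we classify all link functions, and for the usual links we allow nonlocal competitors as well. We also show that the Nadaraya-Watson estimator is exactly minimax among order-preserving estimators. Like the sample mean in Stein's problem, it is therefore minimax but inadmissible.

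The closest earlier results concern much smaller classes of competitors. Epanechnikov [7] optimized over nonnegative kernels, Fan [8] obtained the exact minimax constant over linear smoothers, and Cline [5] characterized admissibility among kernel density estimators. Hall and Tao [13] showed that, without edge effects, the ordinary kernel density estimator has smaller integrated squared bias than the local log-linear estimator. Theorem 4 below is a comparison of that kind. Integral tests for admissibility are classical in parametric problems; see Karlin [14], Brown [3] and Ghosh and Sinha [10]. We know of no earlier such test for the choice of a divergence or link in smoothing.

Our lower bounds follow the strategy of Blyth [2]. Their main tool is an information inequality for order-preserving estimators, which combines Epanechnikov's extremal argument with the integration by parts of the van Trees inequality (Gill and Levit [11]). We also borrow the comparison with parabolas from Korovkin [15], and the use of rapid oscillations from the calculus of variations.

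Section 2 defines the criterion and the estimators. The admissibility theorems are stated in Section 3, and their bearing on the smoothing parameters is examined in Section 4. Section 5 contains some remarks. All proofs are in the Appendix.

## 2 Kernel Estimators

### 2.1 Criterion

Let $\mathbb S$ be the open probability simplex in $\mathbb R^r$ and let $H=\{v\in\mathbb R^r:\sum_jv_j=0\}$. A *curve* is a $C^2$ map $p:[0,1]\to\mathbb S$, and the set of curves carries the $C^2$ topology. An *estimator* $T$ is a sequence of measurable functions $T_n(x)=T_n(x;Y_1,\ldots,Y_n)$ with values in the closed simplex.

Fix an interval $J=[\delta_1,1-\delta_2]\subset(0,1)$ of positive length and a number $\kappa\in[0,1]$. Put

$$\|u\|_a^2=\sum_{j=1}^r\frac{u_j^2}{a_j^\kappa},\qquad R_n(T,p)=n^{4/5}E\int_J\|T_n(x)-p(x)\|^2_{p(x)}dx,$$

and $\bar R(T,p)=\limsup_nR_n(T,p)$. The case $\kappa=0$ is the criterion of [17]. The case $\kappa=1$ is chi-squared loss, the quadratic approximation shared by all power divergences.

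We call $T$ *order-preserving* if, for all large $n$ and all $x\in J$ and $j$, replacing one outcome by $e_j$ never decreases $T_{nj}(x)$. We call $T$ *local* if $T_n(x)$ depends only on the outcomes with $|x_i-x|\le b_n$, for some $b_n\to0$. This convergence may be arbitrarily slow.

An estimator $T$ *dominates* $T^0$ if $\bar R(T,p)\le\bar R(T^0,p)$ for every curve, with strict inequality on a nonempty open set of curves. We call $T^0$ *admissible* in a class if no member of the class dominates it. The open set serves to disregard superefficiency at exceptional curves. When the limiting risks are continuous, this is the usual definition.

### 2.2 Family of Estimators

Divide $[0,1]$ into $K$ equal cells. Let cell $l$ have midpoint $\bar x_l$ and contain $N_l$ trials, with vector of proportions $\bar Y_l$. The following is assumed throughout.

**ASSUMPTION 1** As $n\to\infty$, $K/n^{2/5}\to\infty$ and $K/n^{3/5}\to0$. Moreover, $\max_l|KN_l/n-f(\bar x_l)|\to0$ for a smooth positive density $f$ on $[0,1]$.

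One may take $K=\lfloor\sqrt n\rfloor$. By Bernstein's inequality, the assumption holds almost surely for covariates drawn independently from $f$, risks being conditional on the design. Thus the random design with one trial per covariate, left open in [17], is covered.

Let $\phi(u)=\frac34(1-u^2)_+$ and $h=tn^{-1/5}$, where $t>0$ is fixed. Let the weights $w_l=w_l(x)$ be proportional to $\phi((\bar x_l-x)/h)$ and sum to one. With $\tilde Y_{lj}=\max(\bar Y_{lj},1/\log n)$, define

$$\hat p_{\lambda,j}(x)=\frac{P_j}{\sum_kP_k},\qquad P_j=\Big(\sum_lw_l\tilde Y_{lj}^{\lambda+1}\Big)^{1/(\lambda+1)}.\tag{1}$$

For $\lambda=-1$, $P_j$ is the weighted geometric mean. Apart from the truncation, (1) is the estimator of [17] applied to the cells.

When $r=2$ we identify $p$ with $p_1$. A *link* is a smooth function $\psi$ on $(0,1)$ with $\psi'>0$. It defines the estimator

$$\hat p_\psi(x)=\psi^{-1}\Big(\sum_lw_l\psi(\tilde Y_l)\Big).\tag{2}$$

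Here $\tilde Y_l$ is $\bar Y_{l1}$ truncated to $[\epsilon_n,1-\epsilon_n]$, where $\epsilon_n\ge1/\log n$ tends to zero so slowly that $1/\log n\le\psi'\le\log n$ on this interval for large $n$.

## 3 Theoretical Results

### 3.1 Asymptotic Risk

For $a\in\mathbb S$ and $v\in H$ put $\eta_j(a,v)=v_j^2/a_j-a_j\sum_kv_k^2/a_k$, and define

$$B_\lambda[p]=p''+\lambda\eta(p,p'),\qquad\Theta_\lambda(p)=\int_J\|B_\lambda[p]\|_p^2\,dx.$$

For a link, $B_\psi[p]$ has first coordinate $p''+\psi''(p)p'^2/\psi'(p)$, and $\Theta_\psi$ is defined in the same way.

**Theorem 1** *The estimator $\hat p_\lambda$ is local and order-preserving. For every curve,*

$$R_n(\hat p_\lambda,p)\to\mathcal R_{\lambda,t}(p)=\frac{t^4}{100}\Theta_\lambda(p)+\frac3{5t}\int_J\sum_j\frac{p_j^{1-\kappa}(1-p_j)}{f}\,dx.\tag{3}$$

*For every $C^1$ map $\Delta:[0,1]\times\mathbb S\times H\to H$, there is a local order-preserving estimator whose limiting risk is (3) with $B_\lambda[p]$ replaced by $B_\lambda[p]+\Delta(x,p,p')$. The same statements hold with a link $\psi$ in place of $\lambda$.*

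For $\kappa=0$ and $f\equiv1$, formula (3) is the AMISE found in [17].

### 3.2 Admissibility for Multinomial Data

Our main result identifies the critical index as

$$\lambda_\kappa=-\frac{1+\kappa}3.$$

**Theorem 2** *For every $r\ge2$ and $t>0$, the estimator $\hat p_\lambda$ is admissible among local order-preserving estimators if and only if $\lambda\le\lambda_\kappa$.*

*Moreover, let $\lambda\le\lambda_\kappa$ and let $T$ be local and order-preserving, with $\bar R(T,\cdot)\le\mathcal R_{\lambda,t}$. Then, for every curve $p$, equality holds at $p+\alpha$ for Lebesgue-almost every small $H$-valued quadratic polynomial $\alpha$.*

In particular, the indices $\lambda=0$, $2/3$ and $1$ are inadmissible under both losses, and $\lambda=-1$ and $-2$ are admissible under both. The Hellinger index $-1/2$ is admissible under squared error but not under chi-squared loss.

The threshold has a geometric explanation. We call the solutions of $B_\lambda[p]=0$ *geodesics*; they are those of an $\alpha$-connection of Amari and Nagaoka [1]. For $\lambda>-1$ a steep geodesic soon reaches the boundary of the simplex. A true curve with the same slope must bend away from it, and an estimator can try to anticipate this bend. The attempt succeeds exactly when the bend contributes an amount to $\Theta_\lambda$ that is bounded away from zero. For $\lambda\le\lambda_\kappa$ the curve can turn near the boundary at arbitrarily small cost.

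### 3.3 Admissibility for Binomial Data

**Theorem 3** *Let $r=2$ and $t>0$.*

*(a) The estimator $\hat p_\psi$ is admissible among local order-preserving estimators if and only if*

$$\int_0^{1/2}\psi'(a)^3a^\kappa\,da=\int_{1/2}^1\psi'(a)^3(1-a)^\kappa\,da=\infty.\tag{4}$$

*(b) If (4) holds and $\inf_a\psi'(a)^2a(1-a)>0$, then $\hat p_\psi$ is admissible among all order-preserving estimators, local or not.*

The estimator (2) has the same leading bias and variance as local linear likelihood with link $\psi$; see [9]. Theorem 3 therefore also classifies those AMISE formulas. The logit, probit and complementary log-log links satisfy (b). The identity link, which corresponds to local linear least squares, fails (4). The arcsine link satisfies (4) exactly when $\kappa\le1/2$.

For $r=2$, $\hat p_\lambda$ has the limiting risk of the link with $\psi'(a)=\{a(1-a)\}^\lambda$. Hence the threshold $-2/3$ for chi-squared loss is unchanged when nonlocal competitors are allowed.

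## 4 Choice of Smoothing Parameters

### 4.1 The Index

In the absence of edge effects, the critical estimator itself beats every estimator with a larger index.

**Theorem 4** *Suppose that $\kappa=1$, or that $\kappa=0$ and $r=2$. Let $p$ be nonconstant on $J$. Assume that $p'$ vanishes at both ends of $J$, or that $(p,p')$ takes the same value at both ends. Then $\mathcal R_{\lambda,t}(p)$ is strictly increasing in $\lambda$ on $[\lambda_\kappa,\infty)$. In particular, for $\kappa=1$,*

$$\Theta_0(p)-\Theta_{-2/3}(p)=\frac49\int_J\Big\{\sum_j\frac{p_j'^4}{p_j^3}+\Big(\sum_j\frac{p_j'^2}{p_j}\Big)^2\Big\}dx>0.$$

### 4.2 The Bandwidth

The next theorem shows that the classical AMISE constant is an exact efficiency bound for nonlinear estimators. Locality is not required.

**Theorem 5** *Let $\kappa=1$, $f\equiv1$, $\lambda\in\mathbb R$ and $\Theta_*>0$, and put $V_*=(r-1)|J|$. Then*

$$\inf_T\ \sup_{p:\,\Theta_\lambda(p)\le\Theta_*}\bar R(T,p)=\frac34V_*^{4/5}\Big(\frac{\Theta_*}{15}\Big)^{1/5},$$

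*where the infimum is over all order-preserving estimators. It is attained by $\hat p_\lambda$ with $t=(15V_*/\Theta_*)^{1/5}$.*

The limit in $n$ is taken here at each fixed curve, before the supremum. Without order preservation the corresponding infimum is zero.

### 4.3 Data-Based Choice

Plug-in methods aim at the smallest value of (3) for each curve. This aim conflicts with order preservation, even when there are only two candidate bandwidths.

**Corollary 1** *Let $r=2$, $\lambda\le-2/3$ and $t_1<t_2$. No order-preserving estimator satisfies $\bar R(T,p)\le\min\{\mathcal R_{\lambda,t_1}(p),\mathcal R_{\lambda,t_2}(p)\}$ for every curve.*

Indeed, $\mathcal R_{\lambda,t_2}<\mathcal R_{\lambda,t_1}$ near every constant curve, so such an estimator would contradict Theorem 3(b).

## 5 Discussion

An index above $\lambda_\kappa$ can be rejected before any data are seen. For an index at or below $\lambda_\kappa$, no change of kernel, link or form of averaging gives a uniform improvement, as long as the estimator remains local and order-preserving.

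The results concern first-order risk and a scalar covariate. We have not determined whether locality can be removed from Theorem 2 when $r\ge3$, or whether a threshold exists for several covariates.

## Appendix

The theorems are proved first, and the four lemmas they use are proved at the end. The letter $C$ denotes a constant that may change from line to line. Put

$$\beta=\frac{t^2}{10},\qquad s^2=s(x)^2=\frac{15}{t^5f(x)},\qquad\Sigma(a)=\mathrm{diag}(a)-aa^T,$$

$$V_j=V_j(x,a)=\frac{3a_j(1-a_j)}{5tf(x)}=4\beta^2s^2a_j(1-a_j).$$

For a trial $i$ in cell $l$ let $\tilde w_i=n^{2/5}w_l/N_l$, and put $W=\sum_i\tilde w_i\{Y_i-p(x_i)\}$. The $\tilde w_i$ are nonnegative and vanish for $|x_i-x|>2h$. By Assumption 1, uniformly in $i$ and $x\in J$,

$$\tilde w_i=\frac{3n^{-2/5}}{4tf(x)}\Big\{\Big(1-\frac{(x_i-x)^2}{h^2}\Big)_++o(1)\Big\},\qquad EW_j^2\to V_j(x,p(x)).\tag{A.1}$$

For an estimator $T$ and an integer $M\ge1$, define the truncated error and risk by

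$$Z_j=M\tanh\frac{n^{2/5}\{T_{nj}(x)-p_j(x)\}}M,\qquad R_n^M(T,p)=\int_J\sum_jp_j^{-\kappa}EZ_j^2\,dx.$$

Note that $Z_j^2$ increases with $M$ and that $R_n^M\le R_n$. For a continuous family of curves $p_\theta$ and a compactly supported prior density $q$, the truncated risk is bounded. Fatou's lemma therefore gives

$$\limsup_n\int R_n^M(T,p_\theta)q\,d\theta\le\int\bar R(T,p_\theta)q\,d\theta.\tag{A.2}$$

Finally put $\nu=1+\lambda$ and $\sigma_j=p_j'/p_j$. Then

$$B_{\lambda,j}[p]/p_j=\sigma_j'+\nu\sigma_j^2-\lambda\sum_kp_k\sigma_k^2.\tag{A.3}$$

Subtracting two of these equations shows that the quantities

$$C_{jk}=(p_jp_k)^\nu(\sigma_j-\sigma_k)\tag{A.4}$$

are constant along geodesics.

*Proof of Theorem 1* Changing an outcome from $e_k$ to $e_j$ can only raise $P_j$ and lower $P_k$, and it leaves the other power means unchanged. Hence (1) is order-preserving. This is also clear for (2), and both estimators are local.

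Write $P_j=\psi^{-1}(\sum_lw_l\psi(\tilde Y_{lj}))$ with $\psi'(u)=u^\lambda$, and put $d_l=\bar Y_{lj}-p_j(x)$. Both $1/K$ and $1/N_l$ are $o(h^2)$. By Hoeffding's inequality, outside an event of probability $O(n^{-10})$ we have $|d_l|\le h\log n$ whenever $w_l>0$. The truncation is then inactive, and

$$P_j=p_j+\sum_lw_ld_l+\frac{\psi''(p_j)}{2\psi'(p_j)}\Big\{\sum_lw_ld_l^2-\Big(\sum_lw_ld_l\Big)^2\Big\}+O(h^3\log^3n).$$

We have $\sum_lw_l(\bar x_l-x)=O(1/K)$ and $\sum_lw_l(\bar x_l-x)^2=h^2/5+o(h^2)$. Also $E\bar Y_l=p(\bar x_l)+O(1/K)$, and $d_l-p_j'(x)(\bar x_l-x)$ is $o(h)$ in $L^4$. It follows that

$$n^{2/5}(P_j-p_j)=W_j+\beta\{p_j''+\psi''(p_j)p_j'^2/\psi'(p_j)\}+o(1)$$

in $L^2$, uniformly on $J$. The same calculation applies to (2). Since $\sum_jW_j=0$, normalization gives $n^{2/5}(\hat p_\lambda-p)=W+\beta B_\lambda[p]+o(1)$ in $L^2$. This proves (3).

Now let $\hat p$ be (1) or (2). Let $\hat v$ be the orthogonal projection on $H$ of $5h^{-2}\sum_lw_l(\bar x_l-x)\tilde Y_l$, where for (2) we use the vector $(\tilde Y_l,1-\tilde Y_l)$. Then $\hat v\to p'(x)$ in $L^2$, and $(\hat p,\hat v)$ leaves a fixed compact subset of $\mathbb S\times H$ with probability $O(n^{-2/5})$.

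Multiply $\Delta$ by smooth cutoffs that equal one on compact sets exhausting its domain. Let these sets grow so slowly that the products $\Delta_n$ satisfy $\|\Delta_n\|_{C^1}\le\log n$. Define

$$T_n(x)=\hat p+\frac{h^2}{10}\Delta_n(x,\hat p,\hat v).$$

This estimator is local, lies in the simplex for large $n$, and has the required limiting risk.

To check order preservation, regard $T_n$ as a function of the truncated proportions. The derivatives of $\hat p_j$ with respect to those of cell $l$ have the required signs, and their absolute values lie between $w_l(\log n)^{-C}$ and $w_l(\log n)^C$. The derivatives of $\hat v$ are $O(w_l/h)$. Those of the correction are therefore $O(w_lh\log n)$, which cannot change the signs when $n$ is large. $\square$

*Proof of Theorem 2, necessity* Let $\lambda>\lambda_\kappa$, so that $\nu>0$. Let $\mathcal D=\partial_x+v\cdot\partial_a-\lambda\eta\cdot\partial_v$ denote differentiation along geodesics. We construct a $C^1$ function $G(x,a,v)$ that vanishes for $x$ near the ends of $J$. Its gradient $\Delta$ in $v\in H$, taken with respect to the inner product of $\|\cdot\|_a$, will be $C^1$, and we shall have

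$$\|\Delta\|_a^2\le C_1\,\mathcal DG,\qquad\mathcal DG\not\equiv0.\tag{A.5}$$

This suffices. Along any curve, $(d/dx)G(x,p,p')=\mathcal DG+\langle\Delta,B_\lambda[p]\rangle_p$. With $\epsilon=1/C_1$, integration gives

$$\int_J\|B_\lambda[p]+\epsilon\Delta\|_p^2-\Theta_\lambda(p)=\int_J\big(\epsilon^2\|\Delta\|_p^2-2\epsilon\mathcal DG\big)\le-\epsilon\int_J\mathcal DG.$$

The right side is never positive, and it is negative on a nonempty open set of curves. Theorem 1 then supplies a dominating estimator.

To construct $G$, use the coordinates

$$y_j=(a_j/a_r)^\nu,\qquad m_j=\nu(a_ja_r)^\nu(v_j/a_j-v_r/a_r),\qquad j<r.$$

By (A.4), geodesics satisfy $m'=0$ and $y'=m/g(y)$, where $g(y)=a_r^{2\nu}=(1+\sum_jy_j^{1/\nu})^{-2\nu}\le1$. For $m_1>0$ define

$$y^0=y-\frac{y_1}{m_1}m,\qquad x^0=x-\frac1{m_1}\int_0^{y_1}g\Big(y^0+\frac u{m_1}m\Big)du,$$

wherever $y_j^0>0$ for $1<j<r$. These are the place and time at which the geodesic leaves the face $y_1=0$. They are constant along geodesics.

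Let $\chi(x^0,y^0,m)$ be a nonzero smooth function supported where

- $x^0$ lies in the middle third of $J$ and $m_1\in[m_*,m_*+1]$, with $m_*>3/|J|$;
- $y_j^0\in[1,2]$ and $m_j\in[0,1]$ for $1<j<r$.

Put

$$\rho=\min\Big\{1,\frac{3\lambda+\kappa+1}\nu\Big\}>0,\qquad F(u)=-(1-u^\rho)_+^2,\qquad G=\chi^2F(y_1),$$

and extend $G$ by zero. Both $G$ and $\Delta$ are $C^1$. On the support of $G$ we have $|x-x^0|\le1/m_*$, so $G$ vanishes near the ends of $J$. Moreover,

$$\mathcal DG=\chi^2F'(y_1)m_1/g\ge2\rho\chi^2y_1^{\rho-1}(1-y_1^\rho)_+.$$

On the same support, $y_1\le1$ and $y_j\in[1,3]$ for $1<j<r$. Thus $a_2,\ldots,a_r$ are bounded below and $a_1\asymp y_1^{1/\nu}$. The derivatives of $(x^0,y^0)$ in $m$ are bounded, because the first argument of $g$ in the integral is $u$ and does not involve $m$. Also $|\partial m/\partial v_1|\le Ca_1^\lambda$, and $|\partial m/\partial v_j|\le C$ for $j>1$. The gradient in $H$ is no longer than the gradient in $\mathbb R^r$, so

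$$\|\Delta\|_a^2\le C\chi^2F(y_1)^2(1+a_1^{2\lambda+\kappa})\le C\chi^2(1-y_1^\rho)_+y_1^{\rho-1}.$$

This proves (A.5). $\square$

*Proof of Theorem 2, sufficiency* Let $\lambda\le\lambda_\kappa$, and let $T$ be local and order-preserving with $\bar R(T,\cdot)\le\mathcal R_{\lambda,t}$. Write $[p]_x=(x,p(x),p'(x),p''(x))$. Then $\mathcal R_{\lambda,t}(p)=\int_JL_0([p]_x)dx$, where

$$L_0(x,a,v,c)=\sum_ja_j^{-\kappa}\big[V_j+\beta^2\{c_j+\lambda\eta_j(a,v)\}^2\big].$$

We associate a similar function $L$ with $T$ and prove that $L=L_0$.

*Step 1: a lower bound under normally distributed curvature.* For $z=(x,a,v,c)\in J\times\mathbb S\times H\times H$ let

$$Q_z(y)=a+v(y-x)+c(y-x)^2/2.$$

For $z$ in a compact set and $n$ large, $Q_z$ lies in $\mathbb S$ on the window that determines $T_n(x)$ and $W$. Thus $EZ_j$, $EZ_jW_j$ and $EZ_j^2$, computed under $Q_z$, are bounded functions of $z$. Fix a subsequence along which they converge weak* on compact sets, for every $j$ and $M$. Call the limits $m_j^M$, $u_j^M$ and $L_j^M$.

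Choose Borel versions with $L_j^M$ increasing in $M$, and put $L_j=\lim_ML_j^M$ and $L=\sum_ja_j^{-\kappa}L_j$. Bessel's inequality is preserved under weak limits by convexity, so

$$(m_j^M)^2+(u_j^M)^2/V_j\le L_j^M\le M^2\quad\text{a.e.}\tag{A.6}$$

Apply Lemma 1(i) with $\theta=(a,v,c)$ and with the field $X$ that moves $c$ in the direction $s^2\Sigma(a)e_j$. Integrate by parts, integrate over $x$ using Fatou's lemma, and pass to the weak limits. A countable dense family of test functions shows that, for almost every $(x,a,v)$,

$$\int\Big\{u_j^Mq-\beta m_j^MXq-\frac54V_j\Big(1-\frac{L_j^M}{M^2}\Big)q\Big\}dc\ge0$$

for all nonnegative $q\in C_c^1(H)$.

By (A.6) this extends to the density $q$ of the normal law $\mathcal N_\mu$ on $H$ with covariance $s^2\Sigma(a)$ and any mean $\mu$. For that density, $-Xq=(c_j-\mu_j)q$. Put $\ell_j=V_j+\beta^2(c_j-\mu_j)^2$, so that $\int\ell_j\,d\mathcal N_\mu=5V_j/4$. The Cauchy-Schwarz inequality and (A.6) give

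$$\int(L_j^M\ell_j)^{1/2}d\mathcal N_\mu\ge\frac54V_j\Big(1-M^{-2}\int L_j^Md\mathcal N_\mu\Big).$$

Let $M\to\infty$. For almost every $(x,a,v)$ and all $\mu$ we obtain

$$\Lambda(x,a,v,\mu):=\sum_ja_j^{-\kappa}\Big(\int L_j\,d\mathcal N_\mu-\frac54V_j\Big)\ge\sum_ja_j^{-\kappa}\int\big(L_j^{1/2}-\ell_j^{1/2}\big)^2d\mathcal N_\mu.\tag{A.7}$$

The inequality is trivial if the left side is infinite. To prove $L=L_0$ a.e., it is now enough to show that

$$\Lambda(x,a,v,-\lambda\eta(a,v))=0\quad\text{a.e.}\tag{A.8}$$

*Step 2: passage to curves.* Let $\mathcal Q$ be the space of $H$-valued polynomials of degree at most two. Let $p$ be a curve, and let $q$ be a smooth density on $\mathcal Q$ with compact support on which $p+\alpha$ is a curve. For each $x$, the map from $\alpha$ to the last three entries of $[p+\alpha]_x$ is an affine bijection with constant Jacobian. Lemma 2, weak convergence and (A.2), followed by $M\to\infty$, yield

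$$\int\!\!\int_JL([p+\alpha]_x)q\,dx\,d\alpha\le\int\bar R(T,p+\alpha)q\,d\alpha\le\int\!\!\int_JL_0([p+\alpha]_x)q\,dx\,d\alpha.\tag{A.9}$$

*Step 3: rapid oscillations.* Let $p$ be smooth and let $A(y)$ be a smooth field of linear maps of $H$. Let $\xi_1,\xi_2$ be independent standard normal vectors in $H$. Put

$$\xi(y)=\xi_1\cos\omega y+\xi_2\sin\omega y,\qquad p_\omega(y)=p(y)-\omega^{-2}A(y)\xi(y).$$

On the event $|\xi_1|+|\xi_2|\le\omega^{1/2}$,

$$[p_\omega]_x=[p]_x+(0,0,0,A(x)\xi(x))+O(\omega^{-1/2}).$$

For large $\omega$, apply (A.9) to $p_\omega$ on this event, replace $L_j$ by $L_j^M$, and take expectations. Averaging against $q$ makes the truncated integrand uniformly Lipschitz in $(a,v,c)$, so the remainder is negligible. Each $\xi(x)$ is standard normal. Letting $\omega\to\infty$ and then $M\to\infty$, and using that $q$ is arbitrary, we get

$$\int_JE\,(L-L_0)\big([p+\alpha]_x+(0,0,0,A(x)\xi_1)\big)dx\le0$$

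for almost every small $\alpha$.

The exceptional set can be taken common to a countable, uniformly dense family of fields $A$. For $\alpha$ outside it, let $A$ tend uniformly to $s\,\Sigma(p+\alpha)^{1/2}$. The normal densities converge pointwise and $L\ge0$, so Fatou's lemma applies to $L$. The expectation of the quadratic $L_0$ converges. Hence

$$\int_J\Lambda([p+\alpha]_x)dx\le\beta^2\Theta_\lambda(p+\alpha)\quad\text{for almost every small }\alpha.\tag{A.10}$$

*Step 4: proof of (A.8).* Suppose that (A.8) fails. The analogue of $\Lambda$ formed from $L_j^M$ is continuous in $\mu$ and increases to $\Lambda$. There are therefore $\epsilon>0$ and a set $\mathcal E$ of triples $(x,a,v)$, of positive measure, on which

$$\Lambda(x,a,v,\mu)\ge\epsilon\quad\text{whenever }|\mu+\lambda\eta(a,v)|<\epsilon.$$

Almost every point of $\mathcal E$ is a Lebesgue density point of its own $x$-section. Locally, $x$ and the initial data of a geodesic form smooth coordinates for $(x,a,v)$. By Fubini's theorem, there is a geodesic $\gamma$ on a compact interval $I\subset J$ such that $(x,\gamma(x),\gamma'(x))$ is such a density point for all $x$ in a set $I^*\subset I$ of positive measure.

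Let $p$ be any smooth curve that agrees with $\gamma$ on $I$. Average (A.10) over $\alpha$ in a ball of radius $\delta$, and let $\delta\to0$. For $x\in I^*$, the proportion of $\alpha$ with $\Lambda([p+\alpha]_x)\ge\epsilon$ tends to one. Since $\Lambda\ge0$ by (A.7), we obtain

$$\epsilon|I^*|\le\beta^2\Theta_\lambda(p).$$

Lemma 4 makes the right side arbitrarily small, which is a contradiction.

Thus $L=L_0$ a.e., and both inequalities in (A.9) are equalities. This proves the last assertion of the theorem. The curves at which the two risks agree are consequently dense, so $T$ does not dominate $\hat p_\lambda$. $\square$

*Proof of Theorem 3(a)* We use scalar coordinates, in which the loss has weight $\varpi(a)=a^{-\kappa}+(1-a)^{-\kappa}$. Geodesics are the curves for which $\psi(p)$ is linear. Define $A(\psi(a))=\varpi(a)/\psi'(a)^2$. Condition (4) says that $1/A$ is nonintegrable at both ends of the range of $\psi$.

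Under (4), a geodesic arc $\psi^{-1}(b+mx)$ extends to the curve $\psi^{-1}(\Phi(b+mx))$, with $\Phi$ from Lemma 3. Its value of $\Theta_\psi$ is at most $|m|^3\int A(\Phi)\Phi''^2$, which is arbitrarily small. This replaces Lemma 4. The rest of the preceding sufficiency proof applies with $\psi''(a)v^2/\psi'(a)$ in place of $\lambda\eta$.

If (4) fails, we may assume by symmetry that $b(a)=\int_0^a\psi'(u)^3u^\kappa du$ is finite. Hölder's inequality shows that $\psi(0+)$ is finite. Put

$$m=\psi'(a)v,\qquad x^0=x-\frac{\psi(a)-\psi(0+)}m,\qquad G=-\chi(x^0,m)^2\Big(1-\frac{b(a)}{b(1/2)}\Big)_+^2,$$

with $\chi$ as before and $m_*$ sufficiently large. Up to positive constants, the quantity $\chi^2\psi'(a)^2a^\kappa\{1-b(a)/b(1/2)\}_+$ bounds $\mathcal DG$ from below and $\|\Delta\|_a^2$ from above. So (A.5) holds, and $\hat p_\psi$ is dominated. $\square$

*Proof of Theorem 3(b)* Suppose that an order-preserving $T$ dominates $\hat p_\psi$. The sets

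$$\{p:R_n(T,p)\le\mathcal R_{\psi,t}(p)-1/k\text{ for all }n\ge k\},\qquad k\ge1,$$

are closed and cover a nonempty open set. By Baire's theorem, $\mathcal R_{\psi,t}-\bar R(T,\cdot)\ge\epsilon_0>0$ on some nonempty open set $\mathcal U$. This set contains $\psi^{-1}(\ell^*)$ for a trigonometric polynomial $\ell^*$ of period 2 and degree at most $N$, say. We construct priors that give $\mathcal U$ a fixed mass and have arbitrarily small Bayes risk difference.

*The prior.* Given $\epsilon>0$, take $\Phi$ from Lemma 3 with $\int A(\Phi)\Phi''^2<\epsilon$, equal to the identity on a fixed neighbourhood of $\ell^*([0,1])$. Put $\Gamma=\psi^{-1}\circ\Phi$. The additional hypothesis on $\psi$ gives $\Gamma'^2\le C\Gamma(1-\Gamma)$. We can thus fix $\tau>0$, independently of $\epsilon$, such that

$$b(y,u)=\{s(y)^2\Gamma(u)(1-\Gamma(u))-\tau^2\Gamma'(u)^2\}^{1/2}$$

is smooth and positive. Define

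$$\zeta(y)=\frac\tau{\sqrt N}\sum_{l=1}^N\frac{g_l\cos\pi ly+\tilde g_l\sin\pi ly}{(\pi l)^2},\qquad\ell=U+\zeta,\qquad b(y)=b(y,\ell(y)),$$

$$p_\theta(y)=\Gamma(\ell(y))+\alpha(y)-\omega^{-2}b(y)\xi(y).$$

Here $\xi(y)=\xi_1\cos\omega y+\xi_2\sin\omega y$, $\alpha$ is a quadratic polynomial, and $\theta=(U,g,\tilde g,\xi_1,\xi_2,\alpha)$.

Give $U$ the unnormalized density $\exp\{-U^2/(2U_0^2)\}$ with $U_0\ge1$, and give $g,\tilde g,\xi_1,\xi_2$ independent standard normal densities. Multiply by the square of a smooth cutoff in these variables, equal to one on a ball of radius $R_0$ and with gradient $O(1/R_0)$. Give $\alpha$ a density with a smooth square root, supported in a ball of radius $\delta$. Call the product $q$. Limits will be taken in the order $\omega\to\infty$, $\delta\to0$, $R_0\to\infty$, $U_0\to\infty$.

*The vector field.* Fix $x\in J$ and put

$$\varphi(y)=\frac{\tau^2}N\sum_{l=1}^N\frac{1-\cos\pi l(y-x)}{(\pi l)^2},\qquad\varphi_*=\frac{\tau^2}N\sum_{l=1}^N(\pi l)^{-2}.$$

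Write $\Gamma_x'=\Gamma'(\ell(x))$. Let $X$ move

- $U$ by $\Gamma_x'\varphi_*$, and $(g_l,\tilde g_l)$ by $-\Gamma_x'\tau N^{-1/2}(\cos\pi lx,\sin\pi lx)$;
- $(\xi_1,\xi_2)$ by $b(x)(\cos\omega x,\sin\omega x)$;
- $\alpha(y)$ by $\omega^{-2}\{b(x)^2+b(x)b'(x)(y-x)+C_2(y-x)^2\}$.

Then $X\ell=\Gamma_x'\varphi$, and $X$ has divergence zero because $\varphi(x)=0$. We have $0\le\varphi(y)\le\tau^2(y-x)^2/2$. Apply Taylor's formula to $b(y)$ and choose $C_2$ large, independently of $\omega$. On the support of $q$ this gives

$$Xp_\theta(y)\ge\Gamma_x'\Gamma'(\ell(y))\varphi(y)+\omega^{-2}b(x)b(y)\{1-\cos\omega(y-x)\}+\omega^{-2}(y-x)^2.$$

Both sides and their first derivatives vanish at $y=x$. The right side is positive elsewhere, and its second derivative at $x$ is at least $\tau^2\Gamma_x'^2+b(x)^2=s^2\Gamma(1-\Gamma)$. After multiplication by a constant that tends to one under the first two limits, $X$ satisfies Lemma 1 for $j=1$, and $-X$ does so for $j=2$.

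*The risk difference.* Apply Lemma 1(ii), integrate over $x$, use (A.2) and let $M\to\infty$. With $S=-Xq/q$ we obtain

$$\int\{\mathcal R_{\psi,t}(p_\theta)-\bar R(T,p_\theta)\}q\,d\theta\le\beta^2\int_J\!\int\varpi(p_\theta)\{B_\psi[p_\theta]^2+S^2-2s^2p_\theta(1-p_\theta)\}q\,d\theta\,dx.\tag{A.11}$$

The density of $\alpha$ contributes $O(\omega^{-2})$ to $S$ in $L^2(q)$. The cutoff contributes $O(1/R_0)$, since the relevant components of $X$ are bounded. After the first three limits, we may therefore replace $p_\theta$ by $\Gamma$, and $B_\psi[p_\theta]$ and $S$ by

$$\Gamma'\zeta''+d+b\xi\qquad\text{and}\qquad\Gamma'(\zeta''+\varphi_*U/U_0^2)+b\xi.$$

Here $d=\Phi''\zeta'^2/\psi'(\Gamma)$, and everything is evaluated at $x$ or $\ell(x)$. Integrating out $\xi$ turns the braces in (A.11) into

$$(\Gamma'\zeta''+d)^2+\Gamma'^2(\zeta''+\varphi_*U/U_0^2)^2-2\tau^2\Gamma'^2.$$

This vanishes when $\ell(x)$ is outside a compact set. Change variables from $U$ to $\ell(x)$ and let $U_0\to\infty$, by dominated convergence. The variable $\zeta''(x)$ is $N(0,\tau^2)$ and independent of $\zeta'(x)$. Hence the right side of (A.11) tends to

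$$\beta^2|J|\,E[\zeta'(x)^4]\int A(\Phi)\Phi''^2\le C\epsilon.$$

The integrand on the left of (A.11) is nonnegative. It is at least $\epsilon_0$ when $\ell$ is near $\ell^*$ and $(\xi_1,\xi_2)$ is small, provided $\delta$ is small and $\omega$ is large. The $q$-mass of this set is bounded below independently of $\epsilon$ and of the four limits. Taking $\epsilon$ small gives a contradiction. $\square$

*Proof of Theorem 4* Let $\kappa=1$, and put

$$A_1=\int_J\sum_jp_j'^4/p_j^3,\qquad A_2=\int_J\Big(\sum_jp_j'^2/p_j\Big)^2.$$

Then $\int_J\|\eta\|_p^2=A_1-A_2$. Since $\sum_jp_j''=0$, integration by parts gives $\int_J\langle\eta,p''\rangle_p=\int_J\sum_jp_j'^2p_j''/p_j^2=2A_1/3$.

For $\kappa=0$ and $r=2$, put instead

$$A_1=2\int_Jp'^4\{p^{-2}+(1-p)^{-2}\},\qquad A_2=4\int_J\frac{p'^4}{p(1-p)}.$$

The two integrals are now $A_1-A_2$ and $A_1/3$. In both cases $A_1\ge A_2>0$, and

$$\Theta_\lambda-\Theta_{\lambda_\kappa}=(\lambda-\lambda_\kappa)^2(A_1-A_2)+2|\lambda_\kappa|(\lambda-\lambda_\kappa)A_2.$$

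The variance term in (3) does not involve $\lambda$, so the theorem follows. $\square$

*Proof of Theorem 5* Take the stated $t$. Then $s^2=\Theta_*/V_*$, and the claimed value is $3V_*/(4t)$. The upper bound follows from (3).

For the lower bound, fix a small $\epsilon>0$. Let $a^0$ be the centre of $\mathbb S$, so that $\Sigma(a^0)=r^{-1}I$ on $H$. By truncating and rescaling a normal density, choose a compactly supported density on $H$ with a smooth square root, mean zero, covariance $(1-\epsilon)r^{-1}I$ and Fisher information at most $(1+2\epsilon)rI$. Let $\xi_l,\tilde\xi_l$ be independent with this density. Independently, let $a$ have a density with a smooth square root, supported very near $a^0$. Put

$$p_\theta(y)=a-\frac s{\sqrt N}\sum_{l=N+1}^{2N}\frac{\xi_l\cos2\pi ly+\tilde\xi_l\sin2\pi ly}{(2\pi l)^2},$$

and call the prior $q$.

As $N\to\infty$, both $p_\theta-a$ and $p_\theta'$ tend to zero uniformly. The quadratic form $\int_J\|p_\theta''\|^2_{a^0}$ has mean $(1-\epsilon)\Theta_*$. Its variance is $O(1/N)$, because the Gram matrix of the $2N$ trigonometric functions on $J$ has operator norm at most $1/2$. If the support of $a$ is small enough, it follows that $\Pr\{\Theta_\lambda(p_\theta)>\Theta_*\}\to0$.

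Fix $x\in J$ and $j$, and put $d=(1+\epsilon)\Sigma(a^0)e_j$. Let $X$ move $(\xi_l,\tilde\xi_l)$ by $sN^{-1/2}(d\cos2\pi lx,\,d\sin2\pi lx)$, and $a$ by $s^2N^{-1}\sum_l(2\pi l)^{-2}d$. Then

$$Xp_\theta(y)=\frac{s^2}N\sum_l\frac{1-\cos2\pi l(y-x)}{(2\pi l)^2}\,d.$$

The sum is positive for $0<|y-x|<1$, since it contains consecutive frequencies. So Lemma 1 applies for large $N$. Independence gives $\int S^2q\le(1+C\epsilon)s^2a_j^0(1-a_j^0)+o(1)$ as $N\to\infty$.

Sum Lemma 1(ii) over $j$ and integrate over $x$. Use Fatou's lemma as in (A.2) on the event $\Theta_\lambda(p_\theta)\le\Theta_*$, and the bound $R_n^M\le CM^2$ on its complement. This yields

$$\Big(1+\frac{C_0}{M^2}\Big)\Big[\sup_{\Theta_\lambda(p)\le\Theta_*}\bar R(T,p)+CM^2\Pr\{\Theta_\lambda(p_\theta)>\Theta_*\}\Big]\ge\frac{3V_*}{4t}-C\epsilon-o(1).$$

Let $N\to\infty$, then $M\to\infty$, and then $\epsilon\to0$. $\square$

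**Lemma 1** *Let $T$ be order-preserving, and fix $x\in J$ and $j$. Let $p_\theta(y)$ be a jointly smooth family of curves, with $\theta$ in an open subset of a Euclidean space. Suppose that adding a small constant in $H$ to a curve corresponds to a translation of $\theta$. Write $a=p_\theta(x)$.*

*Let $q\ge0$ be $C^1$ with compact support. Let $X$ be a smooth vector field such that, on this support, $D=Xp_\theta$ satisfies $D(x)=D'(x)=0$ and, for all $k\ne j$,*

$$-D_k''(x)\ge s^2a_ja_k,\qquad D_k(y)<0\quad(y\ne x).$$

*(i) We have*

$$\liminf_n\int\Big\{E[Z_jW_j]+\beta X(EZ_j)-\frac54V_j\Big(1-\frac{EZ_j^2}{M^2}\Big)\Big\}q\,d\theta\ge0.$$

*(ii) If $q$ has a smooth square root and $S=-\mathrm{div}(qX)/q$, then*

$$\Big(1+\frac{C_0}{M^2}\Big)\liminf_n\int a_j^{-\kappa}EZ_j^2\,q\,d\theta\ge\int a_j^{-\kappa}\Big(\frac32V_j-\beta^2S^2\Big)q\,d\theta,$$

*where $C_0$ depends only on $t$ and $f$.*

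*If $T$ is local, the curves need only be defined on a fixed neighbourhood of $x$.*

*Proof of Lemma 1* Order preservation and independence give

$$I_{ik}=E[Z_j\mid Y_i=e_j]-E[Z_j\mid Y_i=e_k]\ge0.$$

Let $X_0$ be a smooth field with $X_0p_\theta\equiv\Sigma(a)e_j$. Expectations are affine in each $p_\theta(x_i)$, and $\tanh'=1-\tanh^2$. With sums over all $i$ and all $k\ne j$, we therefore have

$$\begin{aligned}
E[Z_jW_j]&=\sum\tilde w_i\,p_{\theta,j}(x_i)p_{\theta,k}(x_i)I_{ik},\\
X(EZ_j)&=-\sum D_k(x_i)I_{ik},\\
X_0(EZ_j)&=\sum a_ja_kI_{ik}-n^{2/5}a_j(1-a_j)(1-EZ_j^2/M^2).
\end{aligned}$$

Fix $\epsilon\in(0,1)$. For large $n$, uniformly in $i$, $k\ne j$ and $\theta$ in the support of $q$,

$$\tilde w_i\,p_{\theta,j}(x_i)p_{\theta,k}(x_i)\ge\frac{3n^{-2/5}}{4tf(x)}\Big\{(1-\epsilon)a_ja_k+\frac{2D_k(x_i)}{s^2h^2}\Big\}.\tag{A.12}$$

For $|x_i-x|\le2h$ this follows from (A.1) and Taylor's formula for $D_k$. For $|x_i-x|>2h$ the right side is negative, by Taylor's formula near $x$ and by compactness and $D_k<0$ away from $x$.

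Multiply (A.12) by $I_{ik}$ and sum. Since $3/\{2t^3f(x)s^2\}=\beta$, we get

$$E[Z_jW_j]+\beta X(EZ_j)\ge(1-\epsilon)\Big\{\frac54V_j\Big(1-\frac{EZ_j^2}{M^2}\Big)+\frac{3n^{-2/5}}{4tf(x)}X_0(EZ_j)\Big\}.$$

Now $|\int X_0(EZ_j)q|=|\int EZ_j\,\mathrm{div}(qX_0)|\le CM$. Integrating, and letting $n\to\infty$ and then $\epsilon\to0$, proves (i).

For (ii), apply (i) with $a_j^{-\kappa}q$ in place of $q$. This does not change $S$, because $Xa=0$. Integration by parts replaces $X(EZ_j)$ by $S\,EZ_j$. It remains to use

$$2E[Z_j(W_j+\beta S)]\le EZ_j^2+EW_j^2+\beta^2S^2$$

and (A.1), with $C_0=\frac52\sup V_j$. $\square$

**Lemma 2** *Let $T$ be local and order-preserving. Let $p$ be a curve, and let $\mathcal K\subset\mathcal Q$ be a compact set on which $p+\alpha$ is a curve. For fixed $x$, $j$ and $M$, with $z=[p+\alpha]_x$,*

$$\int_{\mathcal K}\big|E_{p+\alpha}Z_j^2-E_{Q_z}Z_j^2\big|\,d\alpha\to0.$$

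*Proof of Lemma 2* Put $d=re_j-(1,\ldots,1)^T$, and let $z^\pm$ be $z$ with $c$ replaced by $c\pm\epsilon d$. For large $n$ and every $k\ne j$, the $k$th coordinates of $p+\alpha$ and of $Q_z$ lie between those of $Q_{z^+}$ and $Q_{z^-}$ throughout the window. All four functions have the same value at $x$.

Lowering all probabilities other than the $j$th can be realized by a coupling that only changes outcomes to $e_j$. Hence, for any bounded nondecreasing function $F$ of $Z_j$,

$$|E_{p+\alpha}F-E_{Q_z}F|\le E_{Q_{z^+}}F-E_{Q_{z^-}}F.$$

The right side is a nonnegative difference of two translates of one bounded function of $z$. Its integral over $c$ in a ball and $(a,v)$ in a compact set is therefore $O(\epsilon)$, uniformly in large $n$. Apply this to $F=\max(Z_j,0)^2$ and $F=-\min(Z_j,0)^2$, and let $\epsilon\to0$. $\square$

**Lemma 3** *Let $A$ be positive and continuous on an open interval $\mathcal I$, with $1/A$ nonintegrable at both ends. Let $\mathcal I_0\subset\mathcal I$ be a compact interval and let $\epsilon>0$. There is a smooth $\Phi:\mathbb R\to\mathcal I$ that is the identity on $\mathcal I_0$, is constant near $\pm\infty$, and satisfies*

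$$0\le\Phi'\le1,\qquad\int A(\Phi)\Phi''^2<\epsilon.$$

*Proof of Lemma 3* We treat the right end; the left end is symmetric. Take $u_0<u_1$ in $\mathcal I$, to the right of $\mathcal I_0$, and put $D=\int_{u_0}^{u_1}1/A$. Let $\Phi(u)=u$ up to $u_0$, and continue it by

$$\Phi'=\Big(D^{-1}\int_\Phi^{u_1}1/A\Big)^{2/3}.$$

The solution reaches $u_1$ in finite time, and we keep it constant afterwards. In between, $\Phi''=-2\Phi'^{1/2}/\{3DA(\Phi)\}$ is bounded, and

$$\int A(\Phi)\Phi''^2=\frac4{9D^2}\int\frac{\Phi'}{A(\Phi)}=\frac4{9D}.$$

By hypothesis $D$ can be made arbitrarily large. Convolution with a narrow symmetric smooth kernel completes the construction. $\square$

**Lemma 4** *Let $\lambda\le\lambda_\kappa$. Every geodesic on a compact subinterval of $[0,1]$ extends to a smooth curve $p$ with arbitrarily small $\Theta_\lambda(p)$.*

*Proof of Lemma 4* By (A.4), a geodesic satisfies $p_j'=\sum_kC_{jk}(p_jp_k)^{-\lambda}$. If $\lambda\le-1$, this gives $|p_j'|\le Cp_j$. The geodesic then stays in a compact subset of $\mathbb S$ over bounded times, with bounded velocity, and so extends to $[0,1]$ with $\Theta_\lambda=0$.

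Let $\lambda>-1$. It suffices to extend from the right endpoint $x_0$. Put $a=p(x_0)$ and $g_j=\nu\{\max_k\sigma_k(x_0)-\sigma_j(x_0)\}\ge0$. Take $\Phi$ from Lemma 3 with $A(u)=1-u$, $\mathcal I=(-\infty,1)$ and $\mathcal I_0=[-1/2,1/2]$. For $u\ge0$ define

$$z_j(u)=a_j\{1-\Phi(g_ju)\}^{1/\nu},\qquad\bar z=\sum_jz_j,\qquad p=z/\bar z,$$

with the time change $du/dx=\bar z^{2\nu}$, $u(x_0)=0$. Some $g_j$ is zero, so $\min_ja_j\le\bar z\le1$. Thus $p$ is defined for all $x\ge x_0$, and it has the given value and derivative at $x_0$.

Write dots for derivatives in $u$, and put $\rho_j=\dot z_j/z_j$. Then $\sigma_j=\bar z^{2\nu}(\rho_j-\dot{\bar z}/\bar z)$. Consequently $\sigma_j'+\nu\sigma_j^2$ equals $\bar z^{4\nu}(\dot\rho_j+\nu\rho_j^2)$ plus a term that does not depend on $j$. By (A.3) and $\sum_jB_{\lambda,j}=0$,

$$B_\lambda[p]=\bar z^{4\nu-1}\Big(d-p\sum_kd_k\Big),\qquad d_j=z_j(\dot\rho_j+\nu\rho_j^2)=-\nu^{-1}a_j^\nu g_j^2z_j^{-\lambda}\Phi''(g_ju).$$

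In particular $p$ is a geodesic near $x_0$, so the extension is smooth. Its contribution to $\Theta_\lambda$ is at most

$$C\sum_j\int_0^\infty d_j^2z_j^{-\kappa}du\le C\int_0^\infty(1-\Phi)^{-(2\lambda+\kappa)/\nu}\,\Phi''^2du,$$

where $C$ does not depend on $\Phi$. The exponent is at least one exactly when $\lambda\le\lambda_\kappa$. The last integral is then at most $\int(1-\Phi)\Phi''^2$, which Lemma 3 makes arbitrarily small. $\square$
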